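# Proper posteriors are not proper enough

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1972 Stone and Dawid reached a contradiction by applying an ordinary rule for conditional laws to an improper prior. In 2017 Taraldsen, Tufto, and Lindqvist explained this within the theory of Rényi, and noted that the rule is correct when the conditioning quantities are σ-finite. We ask for which Bayesian models this precaution also rescues the other rules of probability. It does so only for models that are disjoint unions of proper ones. A single rule, true in every probability space, fails in all other models, although every conditional law in it is proper.

In 1992 Eaton attached a Markov chain to an improper prior, and Studený published a cyclic rule for conditional independence. We prove that a model obeys Studený's rule if and only if it obeys all information inequalities, and that this happens if and only if Eaton's chain is recurrent. For a normal mean with a flat prior this means dimension at most two.

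*Keywords:* **Rényi space; improper prior; marginalization paradox; conditional independence; information inequality; Eaton's Markov chain**

**Contents.** 1 Introduction · 2 Validity of rules for conditional laws · 3 Validity of information inequalities · 4 Examples · 5 Final remarks · A Appendix on conditional laws and information

## 1 Introduction

Calculations with improper priors are commonly carried out by rules that were proved for probability measures. The marginalization paradoxes of Stone and Dawid (1972) and Dawid, Stone, and Zidek (1973) show that this can go wrong. Taraldsen, Tufto, and Lindqvist (2017) and Lindqvist and Taraldsen (2018) locate the error in one rule: a conditional law given $(B,C)$ that depends only on $C$ is the conditional law given $C$. This rule is correct if $C$ is σ-finite, that is, if the conditional laws are proper. It is natural to ask when the same is true of the remaining rules.

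As an illustration, let $A$ be a fair coin, and let signals $B_1,\dots,B_n$ about $A$ be arranged in a circle. Suppose that each signal is a garbling of its predecessor. In a probability space no step can then lose information, since the circle returns to its starting point.

Consider now $X\sim N(\theta,I_d)$ with the flat prior, and suppose that each signal includes either the parameter or the data. Every conditional law given a signal is then proper. We will see that the conclusion remains true for $d\le2$. For $d\ge3$ there is a circle of 24 signals in which some step loses information and no step gains any.

It is known that particular models with proper posteriors misbehave. Stone (1976) found events whose sampling and posterior probabilities are uniformly separated, and Druilhet and Saint Loubert Bié (2026) study a weak form of this inconsistency. Heath and Sudderth (1978) show that many standard improper priors are nevertheless coherent. These criteria concern bounded bets, and Section 4.1 gives an improper prior against which no such bet has any advantage. Engelke, Ivanovs, and Strokorb (2022) prove the semi-graphoid rules for a different notion of conditional independence under infinite measures. We know of no earlier description of the models in which the rules of probability hold.

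This paper gives two such descriptions. Theorem 1 shows that all rules for equality of conditional laws hold only in essentially proper models. Theorem 2 shows that the linear inequalities for conditional mutual information hold exactly in the recurrent models. Recurrence was introduced by Eaton (1992), following ideas of Brown (1971), as a sufficient condition for admissibility. Here it is both necessary and sufficient.

## 2 Validity of rules for conditional laws

A Rényi space is represented by a σ-finite measure $P$, and random quantities take values in standard Borel spaces. If $C$ is σ-finite, then $\mathcal L(A\mid C)$ denotes the conditional law of $A$, regarded as a random probability measure. Equalities hold almost everywhere. Appendix A collects the standard facts that are used.

A *model* is a law for $(\Theta,X)$ under which both $\Theta$ and $X$ are σ-finite. The sampling laws and the posteriors are then proper. An *extension* is any Rényi space that carries a pair with this law. Ours are obtained by drawing further quantities from proper conditional laws. A quantity $C$ is *anchored* if $\Theta$ or $X$ is a function of $C$. Anchored quantities are σ-finite.

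A *statement* is an equality
$$\mathcal L(A\mid C)=\mathcal L(A'\mid C'),$$
and $C,C'$ are its *conditions*. Three special cases have names:

- $A\perp B\mid C$ means $\mathcal L(A\mid B,C)=\mathcal L(A\mid C)$.
- *$A$ is a function of $C$* means $\mathcal L(A\mid A,C)=\mathcal L(A\mid C)$.
- *$A'$ is a copy of $A$ given $C$* means $\mathcal L(A'\mid A,C)=\mathcal L(A\mid C)$.

A *rule* consists of finitely many premises and a conclusion, all of them statements about tuples from a finite list of variables. It is *valid* if it is true in every probability space. A model *obeys* the rule if it is true in every extension whenever all its conditions are anchored.

An event is *common* if it can be written both as $(\Theta\in F)$ and as $(X\in G)$, up to null sets. The model is *essentially proper* if the space is a countable union of common events of finite measure. If $(\Theta,X)$ has a positive density with respect to a product measure, then the common events are trivial, and this just says that the prior is proper.

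We single out one rule. Put
$$W=(S,T,K),\quad Y=(Y_1,Y_2,Y_3,Y_4),\quad Y^*=(Y_2,Y_3,Y_4),\quad M=(Z,Y^*),\quad M'=(Z',Y^*).$$

**Rule R.** *Assume the following.*

1. *$U\perp V\mid W$, and $Y_1$ is a function of $(W,U,V)$.*
2. *$(V',Y_2)$ is a copy of $(V,Y_1)$ given $(W,U)$, and $(Y_3,Y_4)$ is a copy of $(Y_1,Y_2)$ given $(W,V,V')$.*
3. *$\mathcal L(Y\mid S)=\mathcal L(Y\mid W)=\mathcal L(Y\mid T)$.*
4. *$Z$ is a function of $(W,Y_1)$, and $Z'\perp Y^*\mid W,Y_1$.*
5. *Given $W$, $\tilde M$ is a copy of $M$ and $\tilde M'$ is a copy of $M'$.*
6. *$\mathcal L(M,\tilde M\mid S)=\mathcal L(N\mid S)$ and $\mathcal L(N\mid T)=\mathcal L(M',\tilde M'\mid T)$.*

*Then $Z'$ is a function of $(W,Y_1)$.*

Premises 1 and 2 ensure that the channel from $Y_1$ to $Y^*$ is injective on densities, while allowing it to be arbitrarily noisy. This uses the positivity of the four-cycle count, familiar from the theory of quasirandomness (Gowers, 2006).

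The proofs also use *Eaton's chain*. Draw $X_n$ from the sampling law at $\Theta_n$, and then $\Theta_{n+1}$ from the posterior at $X_n$. The transition operator of $(\Theta_n)$ is given by
$$Rg(\Theta)=E\big[E(g(\Theta)\mid X)\,\big|\,\Theta\big].$$
It is a positive semidefinite contraction on $L^2(P_\Theta)$.

**Theorem 1.** *The following are equivalent.*

(a) *The model is essentially proper.*

(b) *The model obeys every valid rule.*

(c) *The model obeys Rule R.*

**Proof.** Under (a) the space has a countable partition into common events of finite measure. Every anchored condition determines the cell. Conditioning on a cell therefore gives a probability space with the same conditional laws, and (b) follows. Step 1 below shows that (b) implies (c). Steps 2 and 3 show that (c) fails if (a) fails.

*Step 1: Rule R is valid.* Work in a probability space. By premise 3 the random measure $\mathcal L(Y\mid W)$ is a function of every condition in the rule. We may condition on it, and hence assume that $Y$ is independent of $W$.

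Define $Q:L^2(P_{Y_1})\to L^2(P_{Y^*})$ by $Qf=E(f(Y_1)\mid Y^*)$. We show that $Q$ is injective. Condition on a typical value of $W$, which does not change the law of $Y$. By premises 1 and 2 the quantities $U,V,V'$ are then independent, $V'$ is distributed as $V$, and
$$f(Y_1)=\Phi(U,V),\qquad f(Y_2)=\Phi(U,V')$$
for a square integrable kernel $\Phi$. The second half of premise 2 gives
$$E\prod_{i=1}^4f(Y_i)=E\left[\Big(\int\Phi(u,V)\Phi(u,V')\,P_U(du)\Big)^2\right]=\|\Phi^*\Phi\|_{\rm HS}^2, \tag{1}$$
where $\Phi$ is viewed as a Hilbert–Schmidt operator. The same identity for $|f|$ shows that the product is integrable. If $Qf=0$, then the left side vanishes, so $\Phi=0$ and $f=0$. It follows that $Q^*$ has dense range.

Let $g$ be bounded, real and measurable. Define random elements $k_W,k'_W$ of $L^2(P_{Y_1})$ by
$$k_W(Y_1)=g(Z),\qquad k'_W(Y_1)=E(g(Z')\mid W,Y_1).$$
For $e=Q^*\varphi$, premise 4 gives
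$$E(g(Z)\varphi(Y^*)\mid W)=\langle k_W,e\rangle,\qquad E(g(Z')\varphi(Y^*)\mid W)=\langle k'_W,e\rangle.$$
By premise 6 the pairs $(M,\tilde M)$ and $(M',\tilde M')$ have the same law. With premise 5 this yields
$$E\langle k_W,e\rangle^2=E\langle k'_W,e\rangle^2.$$
The equality extends to all $e$ by density. Summation over an orthonormal basis gives
$$E\|k'_W\|^2=E\|k_W\|^2=Eg(Z)^2=Eg(Z')^2.$$
Hence $g(Z')=E(g(Z')\mid W,Y_1)$ for every $g$, which is the conclusion.

*Step 2: A parameter that is uniform on the integers.* Assume that (a) fails. We construct functions $\phi_1,\phi_2,\ldots\ge0$ of $\Theta$, with $\sum_k\phi_k\le1$ and $\phi_1\ne0$, and bounded functions $\psi_k$ of $(\Theta,X)$ such that
$$E(\psi_k\mid\Theta)=\phi_k,\qquad E(\psi_k\mid X)=E(\phi_{k+1}\mid X). \tag{2}$$

By the spectral theorem $R^n$ converges strongly to the projection on the fixed space of $R$. If $Rg=g$, then $E(g(\Theta)\mid X)$ has the same norm as $g(\Theta)$, and so equals it. The events $(|g(\Theta)|>1/n)$ are then common and of finite measure. Since (a) fails, there is an $F$ with $0<P_\Theta(F)<\infty$ such that $(\Theta\in F)$ is disjoint from the essential union of all common events of finite measure. Thus $R^n1_F\to0$ in $L^2$. Choose $n_1<n_2<\cdots$ with
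$$u=\sum_{k\ge1}R^{n_k}1_F\in L^2(P_\Theta).$$

Let $\mathbb P$ be the σ-finite law of the chain with $\Theta_0\sim P_\Theta$. Each of the pairs $(\Theta_n,X_n)$ and $(\Theta_{n+1},X_n)$ has the law of $(\Theta,X)$. Let $H$ be the event that $\Theta_0\in F$ and $u(\Theta_{n_k})\le\ell$ for all $k$. By the symmetry of $R$,
$$\mathbb P(H)\ge P_\Theta(F)-\int_{u>\ell}u\,dP_\Theta .$$
Fix $\ell>0$ so large that this is positive. Put $a_n(\theta)=\mathbb P(H\mid\Theta_n=\theta)$. Then $a_{n_k}\le1_{u\le\ell}\,R^{n_k}1_F$. The functions $\phi_k=a_{n_k}/\ell$ therefore have sum at most one, and each has integral $\mathbb P(H)/\ell>0$.

Put also
$$b_n(\theta,x)=\mathbb P(H\mid\Theta_n=\theta,X_n=x),\qquad c_n(\theta,x)=\mathbb P(H\mid\Theta_{n+1}=\theta,X_n=x).$$
As functions of $(\Theta,X)$ they satisfy $E(b_n-c_n\mid\Theta)=a_n-a_{n+1}$ and $E(b_n-c_n\mid X)=0$. Equation (2) holds with
$$\psi_k=\phi_{k+1}+\frac1\ell\sum_{n_k\le n<n_{k+1}}(b_n-c_n).$$

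*Step 3: Rule R fails.* Take $S=\Theta$ and $T=X$. Put $\phi_0=\psi_0=1-\sum_{k\ge1}\phi_k$, and draw $K$ with $P(K=k\mid\Theta,X)=\phi_k$. Choose positive integers $m_k$ so that $\epsilon_k=2^{-m_k}$ satisfies
$$\sum_{k\ge0}3\epsilon_k\|\psi_k\|_\infty\le1. \tag{3}$$

Let $U,U',V,V'$ be uniform on $\prod_{k\ge0}(\mathbb F_2^{m_k}\times\mathbb F_2)$, independent of each other and of $W$. For points $u=(u_k,\alpha_k)_k$ and $v=(v_k,\beta_k)_k$ define the sign sequence
$$G(u,v)_k=(-1)^{u_k\cdot v_k+\alpha_k+\beta_k}.$$
Put
$$Y_1=G(U,V),\quad Y_2=G(U,V'),\quad Y_3=G(U',V),\quad Y_4=G(U',V').$$
Premises 1–3 hold.

Different coordinates $k$ are independent. In coordinate $k$ the product of all four signs is $(-1)^{(u_k+u_k')\cdot(v_k+v_k')}$, which has mean $\epsilon_k$. Every other nonempty product contains an unpaired $\alpha$ or $\beta$, and has mean zero. The four signs hence have density $1+\epsilon_ky_1y_2y_3y_4$ with respect to the uniform law.

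Let $Z=Y_{1,K}$, and let
$$Z'=\begin{cases}Y_{1,0}&K=0,\\ \text{a new independent fair sign}&K=1,\\ Y_{1,K-1}&K\ge2.\end{cases}$$
Premise 4 holds, and the conclusion fails on the non-null event $(K=1)$. Draw $\tilde M$ and $\tilde M'$ as required by premise 5.

It remains to define $N$. Two independent copies of $(Y_{1,k},Y^*)$ have a joint density $1+d_k$ with respect to the uniform law, where $|d_k|\le3\epsilon_k$. Given $(\Theta,X)$, the pairs $(M,\tilde M)$ and $(M',\tilde M')$ have the respective densities
$$1+\phi_0d_0+\sum_{k\ge1}\phi_kd_k,\qquad 1+\phi_0d_0+\sum_{k\ge1}\phi_{k+1}d_k .$$
Draw $N$, given $(\Theta,X)$, from the density $1+\sum_{k\ge0}\psi_kd_k$. It is nonnegative by (3). Equation (2) now gives premise 6. ∎

Difficulties with a uniform law on the integers go back to de Finetti (1972). The proof shows that every model which is not essentially proper contains such a law, and that finitely many statements about proper conditional laws suffice to expose it.

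## 3 Validity of information inequalities

For σ-finite $C$ define
$$I(A;B\mid C)=\int I(A;B\mid C=c)\,P_C(dc)\in[0,\infty].$$
The integrand is the ordinary mutual information of a proper law, and $I(A;B\mid C)=0$ if and only if $A\perp B\mid C$.

An *information inequality* is an inequality between two finite sums of such terms, with positive coefficients, that is true in every probability space. Rescaling $P$ does not affect it, so it is meaningful in a Rényi space. A model *obeys* it if it is true in every extension whenever all its conditions are anchored.

An example, with indices modulo $n$, is the identity
$$\sum_{i=1}^nI(A;B_i\mid B_{i+1})=\sum_{i=1}^nI(A;B_{i+1}\mid B_i). \tag{4}$$
If $A$ takes finitely many values, then the difference of the two sides is $\sum_i[I(A;B_i)-I(A;B_{i+1})]=0$. The general case follows by monotone approximation of $A$.

With $A$ fixed, write $B\to B'$ if $A\perp B'\mid B$. This says that $B'$ is a garbling of $B$ in the sense of Blackwell (1953). Equation (4) proves the *cyclic rule* of Studený (1992):
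$$B_1\to B_2\to\cdots\to B_n\to B_1\quad\text{implies}\quad B_2\to B_1 .$$

The model is *recurrent* if, for every $F$ of finite prior measure, Eaton's chain returns to $F$ with probability one from almost every point of $F$.

**Theorem 2.** *The following are equivalent.*

(a) *The model is recurrent.*

(b) *The model obeys every information inequality.*

(c) *The model obeys the cyclic rule with $n=24$.*

*If they fail, then the cyclic rule fails with $A$ a fair coin independent of $(\Theta,X)$.*

**Proof.** Equation (4) shows that (b) implies (c). Step 1 shows that (a) implies (b). Steps 2–4 construct the counterexample when (a) fails.

*Step 1: Approximation by finite measures.* We start with cutoff functions as in Eaton (1992). Let $F$ have finite prior measure, let $\tau\ge0$ be its hitting time, and put $g(\theta)=E_\theta\lambda^\tau$ for $0<\lambda<1$. Then $g\le\sum_n\lambda^nR^n1_F$ is integrable, $g=1$ on $F$, and $g=\lambda Rg$ outside $F$. With $h=E(g(\Theta)\mid X)$,
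$$\int(g-h)^2dP=\langle g,g-Rg\rangle\le\int_F(1-Rg)\,dP_\Theta .$$
By recurrence the right side tends to zero as $\lambda\uparrow1$. Letting $F$ increase to the whole space, we obtain integrable $g_n(\Theta)$ and $h_n(X)$ with values in $[0,1]$ such that
$$g_n\to1,\qquad h_n\to1,\qquad\delta_n=\int(g_n-h_n)^2dP\to0 .$$

Put $w_n=g_nh_n$, and let $I_n$ denote information computed for the finite measure $w_nP$. Every information inequality holds for $I_n$. It is therefore enough to prove that
$$I_n(A;B\mid C)\to I(A;B\mid C)\quad\text{for every anchored }C. \tag{5}$$

The conditional laws given $C$ converge in total variation, and $E(w_n\mid C)\to1$. Lower semicontinuity and Fatou's lemma give $\liminf I_n\ge I$.

For the upper bound assume $I<\infty$, and drop the index $n$ from $g,h,w$. One of $g^2,h^2$ is a function of $C$. Call it $u$. The function $w\log(w/u)-w+u$ is nonnegative for both choices of $u$, and its two versions add up to $(g-h)^2$. Its integral is hence at most $\delta_n$.

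Let $\mu=\mathcal L(A,B\mid C)$, let $\nu$ be the product of its marginals, and put $\iota=\log(d\mu/d\nu)(A,B)$. Let $\mu_w$ be the conditional law under $wP$, and put $m=E(w\mid C)$. The mutual information of $\mu_w$ is at most $D(\mu_w\|\nu)$. By data processing,
$$\begin{aligned}mD(\mu_w\|\nu)&\le E\big(w\log(w/m)\mid C\big)+E(w\iota\mid C)\\&\le E\big(w\log(w/u)-w+u\mid C\big)+E(w\iota\mid C).\end{aligned}$$

Write $\iota=r+z$ with $z=1-e^{-\iota}$. Then $E(z\mid C)\ge0$ and
$$r=-\log(1-z)-z\ge\tfrac14\min(z^2,|z|),$$
so $\int r\,dP\le I$. Since $w,u\le1$ and $|w-u|\le|g-h|$,
$$E(w\iota\mid C)\le E(\iota\mid C)+E(|g-h||z|\mid C).$$
Integration, with the Cauchy–Schwarz inequality on $(|z|\le1)$, gives
$$I_n\le I+\delta_n+2\sqrt{\delta_nI}+4\int|g_n-h_n|\,r\,dP .$$
The last term tends to zero by dominated convergence. This proves (5).

*Step 2: Six favourable bets with sum zero.* Assume that the model is not recurrent. We construct $\zeta_1,\dots,\zeta_6\in[-1,1]$, not all zero, and anchored $C_1,\dots,C_6$ such that
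$$\zeta_1+\cdots+\zeta_6=0,\qquad E(\zeta_i\mid C_i)\ge\zeta_i^2/3 . \tag{6}$$
The bound is pointwise, and this is what Step 3 needs. The construction is related to the decomposition into symmetric summands of Rubin and Sellke (1986).

Let $F$ violate recurrence, and let $u(\theta)$ be one plus the probability of ever visiting $F$, time zero included. Then $1\le u\le2$ and $Ru\le u$, with strict inequality on a non-null set. Put
$$\xi=\log\frac{u(\Theta)}{E(u(\Theta)\mid X)} .$$
Then $\xi$ is not identically zero, $|\xi|\le\log2$, $E(e^{-\xi}\mid\Theta)\le1$, and $E(e^{\xi}\mid X)=1$. Since $e^x\ge1+x+x^2/4$ for $|x|\le\log2$,
$$E(\xi\mid\Theta)\ge\tfrac14E(\xi^2\mid\Theta),\qquad E(-\xi\mid X)\ge\tfrac14E(\xi^2\mid X).$$

Let $c=2^{-12}$. Where $\xi\neq0$, let $x$ be the integer power of two with $64c|\xi|\le x<128c|\xi|$, and put $\eta=x\operatorname{sgn}\xi$ with probability $c|\xi|/x\le1/64$. Put $\eta=0$ in all other cases. Then
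$$E(\eta\mid\Theta,X)=c\xi,\qquad E(\eta^2\mid\Theta,X)\le128c^2\xi^2 .$$
We have $ye^{-2y}\ge y-7y^2$ on $[-1,1]$, and $896c\le1/4$. It follows that
$$E(\eta e^{-2\eta}\mid\Theta)\ge0,\qquad E(-\eta e^{2\eta}\mid X)\ge0 . \tag{7}$$

We split $\eta$ into three summands, working conditionally on $\Theta=\theta$. For $l\ge0$ let $x_l=2^{-l}$, and let $p_l$ and $q_l$ be the probabilities of $\eta=x_l$ and $\eta=-x_l$. By (7),
$$\Gamma=\sum_jp_jx_je^{-2x_j}\ge\sum_iq_ix_ie^{2x_i}.$$
If $\Gamma=0$, then $\eta=0$ and we use three zeros. Assume $\Gamma>0$.

For a random triple, call $x_l$ times the expected number of entries equal to $x_l$ the *credit* of level $l$. Define the *debit* in the same way from the entries equal to $-x_l$. On $(\eta\ne0)$ use the triple $(\eta,0,0)$. This gives level $l$ an initial credit $p_lx_l$ and an initial debit $q_lx_l$.

On parts of $(\eta=0)$ we use the triples $\pm(x_l,-x_{l+1},-x_{l+1})$, which have sum zero. Using one of them with probability $v/x_l$ adds $v$ to the debit of one of the levels $l,l+1$ and $v$ to the credit of the other. We say that it *sends* $v$ from the former to the latter.

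For each pair $(j,i)$ set aside the amount
$$v_{ji}=p_jx_j\,q_ix_ie^{2x_i}/\Gamma$$
of the initial credit of level $j$. This is possible since $\sum_iv_{ji}\le p_jx_j$. Send it level by level to $i$. Each level $l$ before $i$, including $j$, passes on $e^{-x_l}$ times the part that it holds.

The $x_l$ between $j$ and $i$, inclusive, have sum at most $2x_j+2x_i$. Hence $e^{-x_i}$ times the total delivered to level $i$ is at least
$$\sum_jv_{ji}e^{-2x_j-2x_i}=q_ix_i .$$
Consequently the credit of every level $l$ is at least $e^{x_l}$ times its debit. The probability needed for all the sending is at most
$$\sum_{j,i}v_{ji}\Big(\frac1{x_j}+\frac1{x_i}\Big)\le\sum_jp_j+e^4\sum_iq_i\le\frac{e^4}{64}<\frac{63}{64},$$
so it fits inside $(\eta=0)$. Use three zeros on the remainder.

Let $(\zeta_1,\zeta_2,\zeta_3)$ be a uniformly random permutation of the triple, and put $C_i=(\Theta,|\zeta_i|)$. On $(|\zeta_i|=x_l)$,
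$$E(\zeta_i\mid C_i)=x_l\,\frac{\text{credit}-\text{debit}}{\text{credit}+\text{debit}}\ge x_l\tanh(x_l/2)\ge x_l^2/3 .$$
Split $-\eta$ in the same way conditionally on $X$, with $C_i=(X,|\zeta_i|)$ for $i=4,5,6$. This proves (6).

*Step 3: From a favourable bet to a garbling.* This step takes place in a probability space. Let $A\in\{0,1\}$ be a fair coin, and let $U$ be independent and uniform on $(0,1)$. Write $P_a$ and $E_a$ for conditioning on $A=a$. Likelihood ratios are those of $P_1$ to $P_0$. The relation $B\to B'$ holds exactly when the likelihood ratio of $(B,B')$ is a function of $B$.

Put $f_0(y)=2e^y/(1+e^y)^3$ and $f_1(y)=e^yf_0(y)$, and define
$$f_0^s=f_0+s(f_0''+f_0'),\qquad f_1^s=f_1+s(f_1''-f_1')=e^yf_0^s .$$
Each derivative of $f_a$ is bounded by a constant times $f_a$. For small $|s|$ the $f_a^s$ are thus probability densities, with $f_a^s=(1+O(s))f_a$. Put $G_a^s(y)=\int_y^\infty f_a^s$, and define $Y_s$ by $G_A^s(Y_s)=U$.

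The likelihood ratio of $Y_s$ is $e^{Y_s}$. Implicit differentiation gives $|Y_s-Y_{s'}|=O(|s-s'|)$ uniformly. Integration gives
$$E_0(e^{Y_s}-e^y)^+=G_1^s(y)-e^yG_0^s(y)=G_1^0(y)-e^yG_0^0(y)+sf_1(y). \tag{8}$$

**Claim.** *There is an $\varepsilon>0$ with the following property. Let $(\sigma,\sigma')\in[-\varepsilon,\varepsilon]^2$ be independent of $(A,U)$, with $t=E(\sigma-\sigma')>0$ and $|\sigma-\sigma'|\le\varepsilon\sqrt t$. Then further randomization gives integer valued $J_1,J_2,J_3$ such that $J_1$ is a function of $Y_\sigma$ and*
$$Y_\sigma\to J_1\to J_2\to J_3\to Y_{\sigma'} .$$

To prove this, put $Y=Y_\sigma$, $Y'=Y_{\sigma'}$ and $h=\sqrt{8t/3}$. Below, $o(1)$ refers to $\varepsilon\to0$. It is uniform in the integer indices and in the law of $(\sigma,\sigma')$, because $f_a'/f_a$ is bounded. We have $h=o(1)$ and $|Y-Y'|=o(h)$. By linearity $Y$ and $Y'$ have the densities $f_a^s$ and $f_a^{s-t}$ under $P_a$, where $s=E\sigma$.

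Let $J_1$ be the integer nearest to $Y/h$. Its likelihood ratio at $j$ is
$$L_j=E_0(e^Y\mid J_1=j)=e^{jh+o(h)} .$$
Let $\rho_j$ be the piecewise linear function with nodes $L_k$ that equals one at $L_j$ and zero at the other nodes. Then $\sum_j\rho_j(x)=1$ and $\sum_jL_j\rho_j(x)=x$ for $x>0$. Given all earlier quantities, put $J_3=j$ with probability
$$\rho_j(e^{Y'})\ \text{ if }A=0,\qquad L_je^{-Y'}\rho_j(e^{Y'})\ \text{ if }A=1 .$$
The likelihood ratio of $(J_3,Y')$ is $L_{J_3}$, so $J_3\to Y'$.

Both displayed probabilities equal $(1-|Y/h-j|)^++o(1)$, and $|J_1-J_3|\le1$ for small $\varepsilon$. Put $m_a(j)=hf_a(jh)$ and $\gamma_a(j,k)=P_a(J_1=j,J_3=k)$. Integration over $(J_1=j)$ gives
$$\gamma_a(j,j)=(\tfrac34+o(1))\,m_a(j),\qquad\gamma_a(j,j\pm1)=(\tfrac18+o(1))\,m_a(j). \tag{9}$$

Consider next
$$\Delta_k=E_0(L_{J_1}-L_k)^+-E_0(L_{J_3}-L_k)^+ .$$
The function $(x-L_k)^+$ is linear between nodes, and also on the range of $e^Y$ over each event $(J_1=j)$ with $j\ne k$. Using (8) we get
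$$\begin{aligned}\Delta_k&=E_0(e^Y-L_k)^+-E_0(e^{Y'}-L_k)^+-E_0\big[(e^Y-L_k)^+;J_1=k\big]\\&=tf_1(\log L_k)-(\tfrac18+o(1))h^2f_1(kh)\\&=(\tfrac14+o(1))h^2f_1(kh).\end{aligned}$$
For $|j-k|=1$ define
$$\kappa_0(j,k)=\frac{\Delta_k}{|L_k-L_j|},\qquad\kappa_1(j,k)=L_j\kappa_0(j,k),\qquad e_a(j,k)=\kappa_a(j,k)-\gamma_a(j,k).$$
Then $\kappa_a(j,k)=(\frac14+o(1))m_a(j)$, and (9) gives $e_a(j,k)=(\frac18+o(1))m_a(j)$.

The function $e_a$ is symmetric. To see this, fix $j$ and put
$$D_a=\gamma_a(j,j+1)-\gamma_a(j+1,j)=P_a(J_3>j)-P_a(J_1>j).$$
For $J\in\{J_1,J_3\}$ and $k\in\{j,j+1\}$ we have
$$E_0(L_J-L_k)^+=P_1(J>j)-L_kP_0(J>j).$$
Hence $\Delta_k=L_kD_0-D_1$. Substitution gives $\kappa_a(j,j+1)-\kappa_a(j+1,j)=D_a$ for both values of $a$, which is the symmetry.

We can now define $J_2$. If $J_1\ne J_3$, let $J_2$ equal each of them with probability $1/2$. If $J_1=J_3=j$, let $J_2=k$ for $k=j\pm1$ with probability
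$$\frac{e_A(j,k)}{2\gamma_A(j,j)}=\tfrac1{12}+o(1),$$
and let $J_2=j$ otherwise. The symmetry of $e_a$ gives, for $|j-k|=1$,
$$P_a(J_1=j,J_2=k)=P_a(J_2=j,J_3=k)=\tfrac12\kappa_a(j,k),$$
$$P_a(J_2=j)=\tfrac12P_a(J_1=j)+\tfrac12P_a(J_3=j).$$
All these events have likelihood ratio $L_j$. By subtraction the same is true of $(J_1=J_2=j)$ and $(J_2=J_3=j)$. Thus $J_1\to J_2\to J_3$, and the claim is proved.

*Step 4: The circle.* Return to the extension in Step 2, and add an independent pair $(A,U)$. Choose $\delta>0$ with $6\delta\le\varepsilon$ and $3\delta\le\varepsilon^2$. Put
$$s_i=-\delta(\zeta_1+\cdots+\zeta_i),\qquad Y^i=Y_{s_i},\qquad t_i=\delta E(\zeta_i\mid C_i),$$
with $s_0=0$. By (6) we have $Y^6=Y^0$ and $|s_{i-1}-s_i|\le\varepsilon\sqrt{t_i}$.

Where $t_i>0$, apply the claim conditionally on $C_i$ with $(\sigma,\sigma')=(s_{i-1},s_i)$. This gives $J^i_1,J^i_2,J^i_3$. The construction is explicit, and so measurable in $C_i$. Where $t_i=0$ we have $Y^{i-1}=Y^i$, and we let all three equal this value. In both cases
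$$(C_i,J_1^i)\to(C_i,J_2^i)\to(C_i,J_3^i)\to(C_i,Y^i).$$

Since $Y_s$ has likelihood ratio $e^{Y_s}$ for every $s$,
$$P(A=1\mid C_1,\dots,C_6,Y^{i-1})=\frac{e^{Y^{i-1}}}{1+e^{Y^{i-1}}} . \tag{10}$$
Furthermore, $J_1^i$ is a function of $(C_i,Y^{i-1})$. With $C_0=C_6$ it follows that
$$(C_{i-1},Y^{i-1})\to(C_i,J_1^i). \tag{11}$$
The 24 anchored signals therefore form a circle of garblings.

Choose $i$ such that $(t_i>0)$ is not null. If the arrow (11) could be reversed, then (10) would make $Y^{i-1}$ a function of $(C_i,J^i_1)$. This is impossible on $(t_i>0)$, where $J_1^i$ is an integer and the law of $Y^{i-1}$ given $C_i$ has a density. Numbering the circle from this arrow shows that the cyclic rule fails. ∎

## 4 Examples

### 4.1 Normal means

Let $X\sim N(\theta,I_d)$ with the flat prior. The joint density is positive, so Rule R fails in every dimension. Eaton's chain is a random walk with $N(0,2I_d)$ steps. The information inequalities and the cyclic rule hence hold for $d\le2$, and the cyclic rule fails for $d\ge3$. The posterior is coherent in the sense of Heath and Sudderth (1978) in all dimensions.

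Take next $d=1$ and the prior density $(1+|\theta|)^{-1}$. Suppose that a bounded $b(\Theta,X)$ satisfies $E(b\mid\Theta)\le0\le E(b\mid X)$. Then
$$\int_{|X|\le n}E(b\mid X)\,dP-\int_{|\Theta|\le n}E(b\mid\Theta)\,dP\le\|b\|_\infty\,P\big((|X|\le n)\triangle(|\Theta|\le n)\big).$$
The right side tends to zero, so both conditional expectations vanish. No bounded bet can therefore separate the sampling laws from the posteriors, even weakly. Rule R still fails, by Theorem 1.

### 4.2 Hazard rates and intensities

Let $X$ be exponential with hazard rate $\theta$, and use the prior density $\theta^{a-1}$ with $a>-1$. The posterior is a gamma law with shape $a+1$ and rate $x$. Hence $\log\Theta_n$ is a random walk with steps $\log(G_{a+1}/G_1)$, where $G_{a+1}$ and $G_1$ are independent standard gamma variables with the indicated shapes. The mean step is zero only for $a=0$. The scale prior $1/\theta$ is thus the only member of the family that obeys all information inequalities.

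For a Poisson count with mean $\theta$ and prior density $\theta^{a-1}$, $a>0$, the chain is recurrent exactly when $a\le1$ (Hobert and Robert, 1999). The Jeffreys prior and the flat prior both obey all information inequalities. The scale prior $a=0$ gives an improper posterior at $X=0$, and is covered next.

### 4.3 Improper posteriors

Assume that $\Theta$ is σ-finite and that $X$ is not. Then Rule R and the cyclic rule both fail, even if every condition is required to be σ-finite and to determine $X$.

To see this, write the joint law as $P^x(d\theta)\nu(dx)$, where $\nu$ is finite and $P^x$ represents the posterior of Taraldsen, Tufto, and Lindqvist (2017). The total mass of $P^x$ is infinite on a set of positive $\nu$-measure. Partition the parameter space into sets $F_1,F_2,\ldots$ of finite prior measure. With $U$ independent and uniform on $(0,1)$, put
$$V=\sum_{l<i}P^X(F_l)+U\,P^X(F_i)\quad\text{on }(\Theta\in F_i).$$
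Given $X=x$, the law of $V$ is Lebesgue measure on the interval from zero to the total mass of $P^x$. Put
$$N=\lfloor\log_2(1+V)\rfloor,\qquad S=(X,\lfloor N/2\rfloor),\qquad T=(X,\lceil N/2\rceil).$$
Both $S$ and $T$ are σ-finite and determine $X$. Where the posterior is improper, alternate sampling of $S$ and $T$ is the random walk on a half-line with conductances $2^n$. This walk is transient. The model $(S,T)$ therefore violates the cyclic rule by Theorem 2, and then Rule R by Theorem 1.

## 5 Final remarks

The rules of probability reach a Bayesian model at three levels. A valid rule whose conditions all determine one and the same σ-finite quantity is always correct, as is seen by conditioning on that quantity. This is the mechanism behind the resolution of the marginalization paradox. Information inequalities may mix sampling statements with posterior statements, and they all hold exactly when the model is recurrent. The full calculus of conditional laws holds exactly when the model is essentially proper.

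These results do not reveal a contradiction in the axioms of Rényi. They show that a theorem about proper conditional laws can depend on the finiteness of the underlying measure, even when that measure does not appear in its statement.

One question is left open. Rule R uses equality of conditional laws, and not only conditional independence. We do not know whether every recurrent model that is not essentially proper violates a valid rule formed from conditional independence statements alone. We also make no claim that 24 is the shortest circle in Theorem 2.

## A Appendix on conditional laws and information

### A.1 Conditional laws

A Rényi space can be represented by a nonzero σ-finite measure $P$, unique up to a positive factor (Rényi, 1970). A quantity $C$ is σ-finite if its law $P_C$ is σ-finite (Taraldsen and Lindqvist, 2010). Ordinary disintegration on sets of finite $P_C$-measure then gives a probability kernel with
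$$P_{A,C}(da,dc)=\mathcal L(A\mid C=c)(da)\,P_C(dc).$$

If only the pair $(A,C)$ is σ-finite, one can disintegrate an equivalent probability measure and divide by its density. This gives the representation used in Section 4.3.

### A.2 Information

For probability measures put $D(\mu\|\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $D(\mu\|\nu)=\infty$ otherwise. Data processing says that $D$ does not increase under a measurable map.

The mutual information of a joint law $\mu$ is $D(\mu\|\nu)$ with $\nu$ the product of its marginals. This is the minimum over all product laws $\nu$. It is also the supremum of the mutual informations obtained from finite partitions of the two state spaces. It is therefore lower semicontinuous in total variation, and converges monotonically along generating sequences of partitions. See Gray (2011).
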